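# Safe Points for Resilient Vector Consensus Using Central Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of safe points, on which several resilient vector consensus algorithms depend. Given $N$ points in general position in $\mathbb R^d$, a point is $F$-safe if it stays interior to their convex hull whichever $F$ of them are deleted. Abbas, Shabbir, Li and Koutsoukos proved, using Klee's extension of Helly's theorem, that such a point exists if $F<\lfloor N/(d+1)\rfloor$. We prove this by one short induction on the dimension: discard the at most $F$ points that violate a constraint, and project the others onto its boundary. The theorems of Helly, Radon, Carathéodory and Tverberg are not used, nor is the centerpoint theorem. For $F\ge1$ and points in general position, the same induction shows that $N\ge(d+1)F+2$ already suffices, and that bound is best possible.

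## 1 Introduction

In resilient vector consensus, the normal agents of a network must agree on a state in the convex hull of their initial states, although some of their neighbors are adversarial. Multirobot rendezvous is a typical application [2]. A standard strategy is to let each agent move towards a point in the convex hull of its normal neighbors' states [2, 3]. The agent does not know which neighbors are normal, so this point must work for every possible set of adversaries. The algorithm in [2] further requires an *interior* point of the hull, called a *safe point*.

Abbas, Shabbir, Li and Koutsoukos [1] related safe points to centerpoints. Their main existence theorem says that, in every dimension $d$, a set of $N$ states in general position has a safe point if fewer than $\lfloor N/(d+1)\rfloor$ of the states are adversarial. Our contributions are as follows.

- We give a direct proof of this theorem (Section 4.3, which needs only Section 2 and Definition 3.1). The only result it quotes is that a polytope is an intersection of finitely many halfspaces.
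- For $F\ge1$ adversaries and states in general position, the same argument lowers the required number of states from $(d+1)(F+1)$ to $(d+1)F+2$. An example shows that $(d+1)F+1$ states are not enough.
- For completeness, we prove the relation between safe points and centerpoints, and specify the value of $F$ at which it is always an equivalence.

Without the interior requirement, the existence theorem is a form of Rado's centerpoint theorem [5]. The survey [6, Theorem 7.12] lists proofs of that theorem through the theorems of Brouwer, Helly and Tverberg, and an elementary extremal proof by induction on the dimension. It singles out the Helly proof as perhaps the simplest. Closest in spirit to our argument is the extremal proof of Mustafa and Ray [7], which optimizes over intersections of $d$ convex sets. Passing to a separating hyperplane goes back to Helly [8], and recursing on the boundary of a violated constraint is the idea behind Seidel's linear programming algorithm [9]. The step we add, which we have not found in earlier proofs, is to carry the *data points* to that boundary by projecting them towards the current candidate. The dimension of the set of deepest points is studied in [10].

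Section 2 fixes notation, and Section 3 reviews safe points and the earlier proofs. Section 4 contains our results, Section 5 works through an example, and Section 6 concludes.

## 2 Notations and Preliminaries

We fix one normal agent and one time step. The states in the agent's neighborhood form a set $\mathcal S$ of $N$ points in $\mathbb R^d$, where $d\ge1$. The set is in *general position* if every hyperplane contains at most $d$ of its points. In a *list* of points, repetitions are allowed and are counted.

*Normal and Adversarial States –* At most $F$ states are adversarial, where $F$ is an integer with $0\le F<N$. Let $\mathcal T$ be the family of all subsets of $\mathcal S$ of size $N-F$. The normal states include a member of $\mathcal T$, and any member may be the set of normal states.

*Constraints –* The convex hull of a finite set is an intersection of finitely many closed halfspaces [11, Theorem 1.1]. For each $T\in\mathcal T$, we can therefore fix a finite set $\mathcal L_T$ of nonconstant affine functions, called the *constraints* of $T$, such that

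$$
\operatorname{conv}(T)=\{x:\ \ell(x)\ge0\ \text{ for all }\ell\in\mathcal L_T\}. \tag{1}
$$

By continuity, a point at which all constraints of $T$ are positive is interior to $\operatorname{conv}(T)$. Passing to these constraints is a standard step; see, for instance, [13, Lemma 4].

## 3 Background on Safe Points

**Definition 3.1** (*$F$-safe point* [1, 2]). A point is *$F$-safe* for $\mathcal S$ if it is interior to $\operatorname{conv}(T)$ for every $T\in\mathcal T$.

In the consensus algorithm of Park and Hutchinson [2], a normal agent $i$ finds a safe point $s_i(t)$ in every round. It then sets

$$
x_i(t+1)=\alpha_i(t)s_i(t)+(1-\alpha_i(t))x_i(t),\qquad 0<\alpha_i(t)<1.
$$

For states in general position with $N\ge(d+1)(F+1)$, the existence of $s_i(t)$ has been obtained in two ways.

*Tverberg Partitions –* For $d\le8$, the argument in [2] splits $\mathcal S$ into $F+1$ parts whose hulls share an interior point. The existence of such a partition in every dimension is a case of Reay's conjecture [12, Conjecture 5.2].

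*Helly-type Theorems –* The proof in [1] works for all $d$. A count shows that any $d+1$ members of $\mathcal T$ share $d+1$ points. These span a simplex, so the corresponding hulls share a ball. A radius is then chosen that works for all such subfamilies. Finally, Klee's version of Helly's theorem [4] places one ball inside all the hulls.

We address two questions.

1. Can a safe point be found directly, without a partition or intersection theorem?
2. Exactly how many states in general position are needed to guarantee one?

## 4 Existence of Safe Points Using Central Projection

We first describe safe points and show when they can fail to exist. The existence proofs that follow do not depend on these two results.

### 4.1 Safe Points and Centerpoints

The *depth* of a point $x$ is the least number of points of $\mathcal S$ in a closed halfspace containing $x$. A *centerpoint* is a point of depth at least $N/(d+1)$. The following standard separation argument gives a precise form of [1, Theorem 4.3].

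**Proposition 4.1.** *The $F$-safe points form the interior of the set of points of depth at least $F+1$. Hence, if $N>(d+1)F$, every interior point of the set of centerpoints is $F$-safe. The converse holds for the largest such $F$, namely $F=\lceil N/(d+1)\rceil-1$.*

*Proof:* If $x\notin\operatorname{conv}(T)$ for some $T\in\mathcal T$, then $\ell(x)<0$ for some $\ell\in\mathcal L_T$. The halfspace $\{z:\ell(z)\le\ell(x)\}$ misses $T$, so $x$ has depth at most $F$. Conversely, suppose a closed halfspace contains $x$ and at most $F$ points of $\mathcal S$. Its complement is convex and contains some $T\in\mathcal T$, so $x\notin\operatorname{conv}(T)$.

Thus the points of depth at least $F+1$ form $\bigcap_{T\in\mathcal T}\operatorname{conv}(T)$. Taking interiors commutes with finite intersections, which proves the first claim. The others follow because the centerpoints are the points of depth at least $\lceil N/(d+1)\rceil$. ∎

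The proof in [1] also takes $F$ as large as possible, and the converse needs this restriction. For $\mathcal S=\{1,\dots,6\}\subset\mathbb R$, the $1$-safe points form $(2,5)$, whereas the centerpoints form $[3,4]$.

### 4.2 Necessary Condition for a Safe Point

The example in [1, Proposition 4.4] clusters the states at the vertices of a simplex and covers $N\le(d+1)F$. We add one state at the centroid.

**Proposition 4.2.** *If $1\le F<N\le(d+1)F+1$, then some set of $N$ points in general position in $\mathbb R^d$ has no $F$-safe point.*

*Proof:* Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of a simplex, and put $\ell_j=\frac1{d+1}-\lambda_j$. Then $\ell_j$ is negative at vertex $j$, positive at the other vertices, and zero at the centroid. Let $\mathcal S$ consist of the centroid and $N-1$ points close enough to the vertices to have the same signs, with at most $F$ near each vertex. Choosing these points generically puts $\mathcal S$ in general position.

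Each $\ell_j$ is nonconstant and is nonnegative on some $T\in\mathcal T$. It is therefore positive at every $F$-safe point. Since $\ell_0+\dots+\ell_d=0$, there is no such point. ∎

### 4.3 Sufficient Condition in Every Dimension

The proof rests on one observation: moving a point towards $x$ cannot make it violate a linear inequality that both it and $x$ satisfy.

**Lemma 4.3.** *Let $d,F\ge0$, let $P$ be a finite list of points in $\mathbb R^d$, and let $\mathcal L$ be a finite family of affine functions. Suppose each function in $\mathcal L$ is negative at no more than $F$ points of $P$ and positive at more than $dF$ points of $P$. Then there is a point of $\mathbb R^d$ at which all functions in $\mathcal L$ are positive.*

*Proof:* We use induction on $d$. Each function is positive somewhere, which settles $d=0$.

Let $d\ge1$. Choose $x\in\mathbb R^d$ at which as many of the functions as possible are positive, and let $\mathcal L_x$ consist of these functions. Suppose that $h(x)\le0$ for some $h\in\mathcal L$. Since $h$ is positive somewhere, $H=\{h=0\}$ is a hyperplane.

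Discard the at most $F$ points of $P$ at which $h$ is negative. Each remaining point $p$ satisfies $h(x)\le0\le h(p)$, so we can replace it by a point $p'\in H$ on the segment $[x,p]$. For $\ell\in\mathcal L_x$ we have $\ell(x)>0$, and hence

$$
\ell(p)\ge0\ \Rightarrow\ \ell(p')\ge0,\qquad\quad \ell(p)>0\ \Rightarrow\ \ell(p')>0 .
$$

So $\ell$ is negative at no more than $F$ of the new points, and positive at more than $dF-F=(d-1)F$ of them.

By induction in $H\cong\mathbb R^{d-1}$, all functions in $\mathcal L_x$ are positive at some $y\in H$. They stay positive when $y$ is moved slightly into the side $h>0$. This contradicts the choice of $x$. ∎

The main theorem follows at once.

**Theorem 4.4** ([1, Theorem 4.9]). *If $F<\lfloor N/(d+1)\rfloor$, then every set of $N$ points in general position in $\mathbb R^d$ has an $F$-safe point.*

*Proof:* The hypothesis says that $N\ge(d+1)(F+1)$. A constraint of $T\in\mathcal T$ is nonnegative on $T$, and by general position it vanishes at no more than $d$ points of $T$. It is thus negative at no more than $F$ points of $\mathcal S$, and positive at no fewer than

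$$
N-F-d\ \ge\ dF+1
$$

of them. By Lemma 4.3, the constraints of all $T\in\mathcal T$ are positive at a common point. By (1), this point is $F$-safe. ∎

**Remark 1.** This also gives [1, Theorem 4.8]: for $\mathcal S$ in general position, the intersection of all convex sets containing at least $\lceil Nd/(d+1)\rceil+1$ points of $\mathcal S$ has an interior point. If $N\le d$, there are no such sets. Otherwise that number equals $N-F$ for $F=\lfloor N/(d+1)\rfloor-1$, so each such set contains the nonempty open set of $F$-safe points.

### 4.4 Improvement in the Resilience Bound

The count above gives up the $d$ points at which a constraint may vanish. Keeping track of these points yields the exact threshold.

**Theorem 4.5.** *If $F\ge1$ and $N\ge(d+1)F+2$, then every set of $N$ points in general position in $\mathbb R^d$ has an $F$-safe point. The bound on $N$ is best possible for all $d,F\ge1$.*

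*Proof:* Sharpness is Proposition 4.2. Call an affine function $\ell$ *admissible* for a list $P$ if at most $F$ entries of $P$ can be marked so that

- $\ell\ge0$ at all unmarked entries, and
- the unmarked entries with $\ell=0$ are affinely independent.

The marks may depend on $\ell$. By general position, any $d+1$ points of $\mathcal S$ are affinely independent. Hence every constraint of $T\in\mathcal T$ is admissible for $\mathcal S$: mark $\mathcal S\setminus T$. It suffices to prove the following claim for all $d\ge0$.

*Claim.* If a finite list $P$ in $\mathbb R^d$ has at least $(d+1)F+2$ entries, then any finitely many admissible functions are positive at a common point.

An admissible function leaves at least $dF+2\ge d+2$ entries unmarked. These cannot be affinely independent, so the function is positive at one of them. This settles $d=0$.

For $d\ge1$, suppose the claim fails. Take $x$, $\mathcal L_x$, $h$, $H$ and the points $p'$ as in the proof of Lemma 4.3. At most $F$ entries are discarded, so the new list has at least $dF+2$ entries. Fix $\ell\in\mathcal L_x$, and mark $p'$ whenever $p$ was marked for $\ell$. For an unmarked $p'=tx+(1-t)p$ with $0\le t\le1$, we have

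$$
\ell(p')=t\,\ell(x)+(1-t)\,\ell(p)\ge0 .
$$

Equality forces $t=0$, so that $p'=p$ and $\ell(p)=0$. The new unmarked zeros thus form a sublist of the old ones, and $\ell$ remains admissible. By induction, all functions in $\mathcal L_x$ are positive at some point of $H$. Moving that point slightly into $h>0$ contradicts the choice of $x$. ∎

**Remark 2.** The two conditions in [1, Proposition 4.4 and Theorem 4.9] leave the range $(d+1)F+1\le N\le(d+1)F+d$ undecided. Theorem 4.5 settles it for $F\ge1$. For $F=0$, a set in general position has a safe point exactly when $N\ge d+1$.

### 4.5 Comparison with Other Proofs

The shortest alternative proof of Theorem 4.4 that we know streamlines [1]. It applies the ordinary Helly theorem to the open sets $\operatorname{int}\operatorname{conv}(T)$, any $d+1$ of which contain a common open simplex. That argument leaves the main step, from $d+1$ hulls to all hulls, to Helly's theorem. Written out in the usual way, it consists of Radon's lemma, an induction on the number of sets, the intersection count, and the simplex argument.

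Section 4.3 replaces this chain by one induction, whose only geometric step is to intersect a segment with a hyperplane. It uses no affine dependence and never considers $(d+1)$-tuples of hulls. Its one quoted fact, (1), concerns a single hull and says nothing about how different hulls meet. The interior point needs no separate treatment, because the projection preserves strict inequalities.

The proof also accounts for each term of the bound

$$
(d+1)(F+1)=F+d+dF+1 .
$$

A constraint may be negative at $F$ points and zero at $d$ more. Each of the $d$ projections discards at most $F$ points, and one positive point must be left.

## 5 Numerical Example

We illustrate one projection step with $d=2$ and $F=1$. In coordinates $(u,v)$, let $\mathcal S$ consist of the vertices of the convex hexagon

$$
(0,-2),\quad(6,0),\quad(8,3),\quad(0,6),\quad(-8,3),\quad(-6,0).
$$

The constraints come from its six sides and its six short diagonals. At $x=(0,-1)$ all of them are positive except $h(u,v)=v$, which comes from the diagonal cutting off $(0,-2)$.

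We discard $(0,-2)$ and move the other five points towards $x$ until they lie on the line $v=0$. They arrive at $u=6,2,0,-2,-6$. Every constraint other than $h$ is negative at no more than one of these points and positive at two or more. It is therefore positive at their median $y=(0,0)$. Moving $y$ upwards gives the points $(0,\varepsilon)$, which are $1$-safe for $0<\varepsilon<3$.

## 6 Conclusion

For $N\ge(d+1)(F+1)$ states in general position, the existence of an $F$-safe point follows from a projection that trades at most $F$ points for one dimension. For $F\ge1$, the same projection gives the exact threshold $N=(d+1)F+2$. These results concern existence only, and we make no claim about the cost of computing a safe point.
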